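# Capacity of Gaussian ISAC Channels with Dominant Communication Links to Within Half a Bit per Block

Claude

*Autonomous unpublished manuscript*

**Abstract**—In integrated sensing and communication (ISAC), the randomness that carries data degrades both the sensing mutual information (SMI) and the minimum mean-square error (MMSE). This paper characterizes the resulting tradeoff over all input distributions. We assume a Gaussian target response with Kronecker correlation, a known communication channel of full column rank, and at least as many frames as transmit antennas. We also impose an explicit condition that the communication link dominate the echo link at the chosen operating point. The optimal weighted sum of rate, SMI, MMSE and power then equals the logarithm of an explicit Gaussian integral to within half a bit per block, for every array size and block length. An explicit smooth input distribution comes within one bit of the optimum. For every strictly feasible sensing requirement, the condition holds above a finite communication signal-to-noise ratio (SNR). The proof approximately inverts the channel noise twice, using convergent sums over planar maps.

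## I. Introduction

An ISAC waveform must be random to carry data, whereas sensing favors a deterministic sample covariance. Xie *et al.* [1] quantified this conflict for Gaussian signals. They evaluated the SMI when the signal dimension and the number of frames grow proportionally, and they optimized the precoder. Related metrics, pilots and data-dependent precoders were studied in [2]–[4]. A fixed precoder, however, cannot remove the fluctuation of the sample covariance. This leaves the question of how much rate must be paid to recover the lost sensing performance when the signal distribution itself is free.

That question is a capacity-cost problem [5], whose two corner points were studied in [6], [7]. Between the corners, Wang, Wang and Caire [8] derived the optimality equation for the MMSE-rate tradeoff. They proved that no continuous density with full support satisfies it, and they gave a numerical algorithm whose cost is exponential in the dimension. For one transmit antenna, the optimal energy distribution is discrete [9].

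The closest result is due to Khan [10]. Under a regularity assumption, it gives the optimal weighted objective to within $o(1)$ nats per block, at every SNR, as the block length grows with the antennas fixed. In that regime the loss caused by randomness is bounded per block. In the regime of [1] it is proportional to the square of the block length, and we know of no matching inner and outer bounds there.

This paper provides such bounds, non-asymptotically, when the communication channel has full column rank and satisfies the dominance condition (4).

1. We determine the optimal weighted objective, with both SMI and MMSE, up to an error bounded independently of the dimensions.
2. We construct a smooth input that attains this value up to a bounded loss. Under (4), the obstruction found in [8] therefore costs only a bounded number of nats.
3. For the SMI with equal nonzero receive eigenvalues and more frames than antennas, we reduce the formula to a two-variable optimization of a determinant. The additional error is logarithmic in the proportional regime.

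Neither our result nor that of [10] contains the other.

Several ingredients are known. Bounding capacity through an output distribution is classical [11], and its relation to deconvolution is discussed in [12]. Consistent estimators of a log-determinant from a noisy matrix appear in [13], [14]. Planar expansions go back to [15] and were made rigorous in, for example, [16]. The flow we use is Polchinski's equation [17], whose forward matrix version is studied in [18]. The new step is to run this flow backward with a residual that is bounded uniformly in the signal and the dimensions. This yields both the converse and a matching input.

Section II gives the model, Section III the tradeoff, and Section IV the signal design. Section V concludes, and the proofs are in the appendices.

## II. System Model

The transmitter has $M=N_T$ antennas and sends a block $X\in\mathbb C^{M\times n}$ over $n=N_S\ge M$ frames. The sensing and communication receivers observe

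$$Y_s=H_sX+Z_s,\qquad Y_c=H_cX+Z_c,$$

where the noises are white and Gaussian with variances $\sigma_s^2$ and $\sigma_c^2$. As in [1], $\mathrm{vec}(H_s^H)\sim\mathcal{CN}(0,R_R\otimes R_T)$ is redrawn in each block, and the sensing receiver knows $X$. The matrix $H_c$ is fixed, known, and of full column rank. The correlation matrices may be singular, and $R_T$ need not commute with $H_c^HH_c$. Logarithms are natural, $|\cdot|$ of a matrix is its determinant, and $\|\cdot\|$ is the operator norm.

Put $C=H_c^HH_c/(n\sigma_c^2)$ and $x=C^{1/2}X$. A sufficient statistic for communication is

$$y=x+Z,$$

where $Z$ always denotes an $M\times n$ matrix with i.i.d. $\mathcal{CN}(0,1/n)$ entries. Let $\lambda_1,\dots,\lambda_J$ be the nonzero eigenvalues of $\sigma_s^{-2}R_R$. Set $R_j=\lambda_jC^{-1/2}R_TC^{-1/2}$ and $\Omega=\sigma_s^2C$. The SMI and the MMSE of $H_s$ for a given block are

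$$\mathsf S(x)=\sum_{j=1}^J\log|I+R_jxx^H|,\qquad \mathsf D(x)=\sum_{j=1}^J\operatorname{tr}\Omega G_j(x),\tag{1}$$

where $G_j(x)=R_j^{1/2}(I+R_j^{1/2}xx^HR_j^{1/2})^{-1}R_j^{1/2}$.

Assign prices $\mu,\nu\ge0$ to the two sensing metrics and $n\gamma>0$ to the energy $\|X\|_F^2$. With $\Phi=\mu\mathsf S-\nu\mathsf D$ and $\Gamma=\gamma C^{-1}$, define

$$\mathcal L(P_x)=I(x;y)+\mathbb E\,\Phi(x)-n\,\mathbb E\operatorname{tr}\Gamma xx^H,\qquad L=\sup_{P_x}\mathcal L(P_x).\tag{2}$$

The supremum is over all inputs of finite power. The achievable region is convex, and $L(\mu,\nu,\gamma)$ is its support function.

For $\Gamma\prec I$, let $\Theta=(I-\Gamma)^{-1}$ and

$$\rho=\max_j\|\Theta^{1/2}R_j\Theta^{1/2}\|,\qquad w=\frac1n\sum_{j=1}^J\Big(\mu+\nu\|\Omega^{1/2}R_j\Omega^{1/2}\|\Big).\tag{3}$$

Let $\chi=1$ if $\nu=0$, and $\chi=3^{2/3}$ otherwise. We call the prices *admissible* if

$$\Gamma\prec I\qquad\text{and}\qquad\theta\triangleq8\chi\rho\,(\sqrt w+\sqrt2)^2<1.\tag{4}$$

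In that case we write

$$\varepsilon=\frac{M}{4n}\Big(\frac{\theta}{1-\theta}\Big)^2 .$$

The first condition in (4) says that water-filling at price $\gamma$ uses every communication mode. For isotropic channels at high SNR, $\rho$ is approximately the ratio of the block-integrated sensing SNR to the per-symbol communication SNR. For example, $\nu=0$ and $\mu J=n$ give $\theta\le1/2$ whenever $\rho\le0.01$.

## III. Tradeoff Between Rate and Sensing Performance

### A. Sensing metrics as functions of the communication output

The rate depends on the law of $y$, while the sensing metrics depend on the law of $x$. We first express the latter through $y$. For each $j$, consider the equations

$$\alpha_j=\frac1n\operatorname{tr}R_jT_j^{-1},\qquad r_j=1-\frac Mn+\frac1n\operatorname{tr}T_j^{-1},\qquad T_j=I-r_jR_j+\frac{R_j^{1/2}yy^HR_j^{1/2}}{1-\alpha_j}.\tag{5}$$

**Proposition 1.** *For admissible prices and every $y$, (5) has a unique solution $(\alpha_j,r_j)\in[0,\frac1{14}]\times[0,2]$. The function*

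$$g(y)=\sum_{j=1}^J\Big\{\mu\big[\log|T_j|+n\log(1-\alpha_j)+n\alpha_jr_j\big]-\nu\operatorname{tr}\Omega R_j^{1/2}T_j^{-1}R_j^{1/2}\Big\}\tag{6}$$

*satisfies $|\mathbb E\,g(x+Z)-\Phi(x)|\le\varepsilon$ for every $x\in\mathbb C^{M\times n}$.*

*Proof:* See Appendix B. ∎

The bracket in (6) is an estimator of the type studied in [13]. The uniformity in $x$ allows us to apply it to arbitrary inputs.

### B. Characterization of the tradeoff

Let $Q$ be the distribution with density proportional to $\exp(g(y)-n\operatorname{tr}\Gamma yy^H)$, and define

$$F(\mu,\nu,\gamma)=n\big(\operatorname{tr}\Gamma-M-\log|\Gamma|\big)+\log\mathbb E\exp g(\Gamma^{-1/2}Z).\tag{7}$$

**Theorem 1.** *For admissible prices, every input of finite power satisfies*

$$\big|\mathcal L(P_x)-F+\mathrm{KL}(P_y\|Q)\big|\le\varepsilon,\tag{8}$$

*and*

$$F-\varepsilon-\varepsilon^2/2\;\le\;L\;\le\;F+\varepsilon.\tag{9}$$

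*In particular, if $\theta\le1/2$, then $|L-F|\le\frac{9M}{32n}$ nats, which is less than half a bit per block.*

*Proof:* See Appendix C. ∎

The first term of (7) is the water-filling value. The second is a cumulant generating function of the corrected sensing metric under a Gaussian signal. Thus, while Gaussian signaling is governed by the mean computed in [1], optimal signaling is governed by an exponential moment.

Equation (8) also describes all good inputs. Up to a bounded error, the loss of any input is the divergence of its output from $Q$.

*Remark 1 (pilots).* The proofs of Proposition 1 and Theorem 1 allow arbitrary matrices $R_j\succeq0$ in (1). Suppose each block is accompanied by fixed pilots $X_p$ of full row rank. Then $\mathsf S$ gains a constant, and $\lambda_jR_T$ is replaced by $((\lambda_jR_T)^{-1}+X_pX_p^H)^{-1}\preceq(X_pX_p^H)^{-1}$. Hence $\theta$ has an upper bound that does not depend on the strength of the target.

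### C. Capacity under sensing constraints

Let $\mathcal C$ be the supremum of $I(x;y)$ subject to

$$\mathbb E\|X\|_F^2\le P,\qquad\mathbb E\,\mathsf S\ge s_0,\qquad\mathbb E\,\mathsf D\le d_0,$$

where $P,s_0,d_0>0$. This is the capacity per block when coding over many blocks. Let $\mathcal C_0$ be the capacity under the power constraint alone, and put

$$\widehat{\mathcal C}=\inf\big\{F-\mu s_0+\nu d_0+n\gamma P:\ (\mu,\nu,\gamma)\text{ admissible},\ \theta\le\tfrac12\big\}.$$

The constraints have *margin* $\delta>0$ if some input meets them with $(P,s_0,d_0)$ replaced by $((1-\delta)P,(1+\delta)s_0,(1-\delta)d_0)$. Either sensing constraint may be omitted, in which case its price is zero throughout.

**Proposition 2.** *Suppose the constraints have margin $\delta$, and the prices*

$$(\bar\mu,\bar\nu,\bar\gamma)=\frac{\mathcal C_0}{\delta}\Big(\frac1{s_0},\frac1{d_0},\frac1{nP}\Big)\tag{10}$$

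*are admissible with $\theta\le1/2$. Then $|\mathcal C-\widehat{\mathcal C}|\le\frac{9M}{32n}$.*

*Proof:* See Appendix D. ∎

As $\sigma_c\to0$ with the other parameters fixed, $C$ grows like $\sigma_c^{-2}$ while $\mathcal C_0=O(\log\sigma_c^{-2})$. A margin of order $\sigma_c^2\log\sigma_c^{-2}$ therefore suffices. Every strictly feasible requirement is covered above a finite communication SNR.

As an example, let $H_c^HH_c$, $R_T$ and $R_R$ be multiples of the identity. Define the communication SNR $p$ and the sensing SNR $\tau$ by $(P/M)C=pI$ and $pR_j=\tau I$. Require only the SMI $s_0=JM\log(1+\tau_0)$, with $0<\tau_0<\tau$. A margin $\delta$ depending only on $\tau_0$ and $\tau$ is available, and (10) gives

$$w=\frac{\log(1+p)}{\delta\log(1+\tau_0)},\qquad\|\Gamma\|=\frac{\log(1+p)}{\delta p},\qquad\rho=\frac{\tau}{p(1-\|\Gamma\|)}.$$

The threshold on $p$ is thus independent of $M$, $n$ and $J$.

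In the same example, concavity and unitary invariance show that no precoder for a Gaussian signal gives an SMI above $J\,\mathbb E\log|I+\tau ZZ^H|$. When $M/n$ tends to a positive limit, the Marčenko–Pastur law puts this a fixed fraction below $JM\log(1+\tau)$. Proposition 2 therefore gives the capacity for sensing requirements that the signals of [1] cannot meet at any rate.

### D. Determinant expression for the rate-SMI tradeoff

Suppose $\nu=0$ and $R_1=\dots=R_J=R$, and put $\Lambda=\mu J>0$. For $(\beta,q)\in[1,2]\times[0,2]$, let $d_1,\dots,d_M$ be the eigenvalues of $\beta\Gamma^{-1}R(I-\beta qR)^{-1}$. Define

$$K(\beta,q)=\Lambda\big[\log|I-\beta qR|-n\log\beta+nq(\beta-1)\big]+\log\frac{\det\big[d_i^{k-1}\,\mathbb E(1+d_i\xi_k/n)^\Lambda\big]_{i,k=1}^M}{\det\big[d_i^{k-1}\big]_{i,k=1}^M},\tag{11}$$

where $\xi_k\sim\mathrm{Gamma}(n-M+k,1)$. Repeated eigenvalues are handled by continuity.

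**Proposition 3.** *In this setting, if the prices are admissible and $n>M$, then*

$$-\frac{4\Lambda M}{(n-M)^2}\le\log\mathbb E\exp g(\Gamma^{-1/2}Z)-\max_{0\le q\le2}\,\min_{1\le\beta\le2}K(\beta,q)\le1+\log\lceil\Lambda n\rceil .$$

*Proof:* See Appendix E. ∎

If $\Lambda/n$ is bounded and both $M/n$ and $\theta$ stay away from one, (11) gives $L$ to within $O(\log n)$ nats per block of $Mn$ symbols.

## IV. Sensing-Oriented Signal Design

By (8), we need an input whose output is close to $Q$. We construct its log-density as a series indexed by planar maps.

*1) Vertices.* For $(a,b,\eta)$ near $(0,1,0)$, define

$$u_j=\log\Big|I+R_j^{1/2}\Big(aI+\eta\Omega+\frac{yy^H}{b}\Big)R_j^{1/2}\Big|+n\log b,\qquad\mathcal G_j=-\begin{bmatrix}R_j^{-1}+aI+\eta\Omega&y\\y^H&-bI\end{bmatrix}^{-1}.$$

The matrix $\mathcal G_j$ extends continuously to singular $R_j$. Let $\partial_E$ denote differentiation when the block matrix being inverted moves in the direction $E$. For off-diagonal $E$, these are Wirtinger derivatives in $y$. We have $\partial_Eu_j=-\operatorname{tr}\mathcal G_jE$ and $\partial_E\mathcal G_j=\mathcal G_jE\mathcal G_j$.

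For a cyclically ordered list of directions, set

$$u_j[E_1,\dots,E_d]=-\operatorname{tr}(\mathcal G_jE_1\cdots\mathcal G_jE_d),\qquad\Phi[E_1,\dots,E_d]=\sum_j(\mu-\nu\partial_\eta)\,u_j[E_1,\dots,E_d]\Big|_{(0,1,0)}.$$

The empty list gives $u_j$ and $\Phi(y)$, respectively. The product rule yields the following *insertion rule*: applying $\partial_E$ sums over all ways to insert $E$ into the cyclic list.

*2) Maps.* A *map* with $k\ge1$ edges is a permutation $\sigma$ of the half-edges $\{1,\dots,k\}\times\{+,-\}$. Its cycles are the vertices, and edge $e$ joins $(e,+)$ to $(e,-)$. The resulting graph is required to be connected. A *corner* is a gap between consecutive half-edges at a vertex.

Let $\iota$ exchange $(e,+)$ and $(e,-)$. The cycles of $\sigma\iota$ are the faces. With $v$ vertices and $f$ faces, the genus $\mathfrak g$ is given by $v-k+f=2-2\mathfrak g$. Let $\mathcal P_k$ be the set of planar (genus zero) maps with $k$ edges. The set $\mathcal P_0$ consists of a single bare vertex.

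Give edge $e$ an $M\times M$ covariance $K_e\succeq0$ and indices $i_e\le M$, $l_e\le n$. With $\mathbf e_i$ denoting standard basis vectors, put

$$z_{(e,+)}=\begin{bmatrix}K_e^{1/2}\mathbf e_{i_e}\\0\end{bmatrix},\qquad z_{(e,-)}=\begin{bmatrix}0\\\mathbf e_{l_e}\end{bmatrix},\qquad E_h=z_hz_{\iota h}^H .$$

The *amplitude* of a map $\mathfrak m$ is

$$A(\mathfrak m)=n^{-k}\sum_{(i_e,l_e)_e}\ \prod_{\text{vertices }(h_1\cdots h_d)}\Phi[E_{h_1},\dots,E_{h_d}].\tag{12}$$

It is a function of $y$ and is linear in each $K_e$.

*3) Input distribution.* For $0\le t\le1$, let $A_t(\mathfrak m)$ be the amplitude with $K_e=I+t\Theta$ on loops and $K_e=t\Theta$ on all other edges. Define

$$W_t(y)=\sum_{k\ge0}\frac{(-1)^k}{k!}\sum_{\mathfrak m\in\mathcal P_k}A_t(\mathfrak m).\tag{13}$$

Let $P_0$ be the water-filling input, with independent $\mathcal{CN}(0,(\Gamma^{-1}-I)/n)$ columns. The proposed input is

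$$P^\star(dx)\propto\exp W_1(\Theta x)\,P_0(dx).\tag{14}$$

**Proposition 4.** *For admissible prices, $P^\star$ has a smooth positive density and finite power. Its output satisfies $\mathrm{KL}(P_y^\star\|Q)\le\varepsilon^2/2$, and $L-\mathcal L(P^\star)\le2\varepsilon+\varepsilon^2/2$. For $\theta\le1/2$, this loss is less than one bit per block.*

*Proof:* See Appendix C. ∎

## V. Conclusion

Under the dominance condition (4), we determined the tradeoff between rate, SMI and MMSE over all input distributions, with an error that does not grow with the dimensions. We also constructed a nearly optimal input.

Condition (4) is sufficient, and its constants have not been optimized. The result does not cover rank-deficient communication channels or the immediate neighborhood of the sensing-optimal corner at finite SNR. An efficient encoder for (14) remains to be found.

## Appendix A: Two Lemmas on the Planar Expansion

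The prices are admissible throughout Appendices A–C.

**Lemma 1.** *If $\mathfrak m$ has $k\ge1$ edges, $v$ vertices and genus $\mathfrak g$, and $K_e\preceq c_e\Theta$, then for all $y$,*

$$|A(\mathfrak m)|\le\frac Mn\,n^{2-2\mathfrak g}\,w^v(\chi\rho)^k\prod_ec_e.\tag{15}$$

*Moreover, with $\ell(\mathfrak m)$ the number of loops,*

$$\frac1{k!}\sum_{\mathfrak m\in\mathcal P_k}w^{v(\mathfrak m)}2^{\ell(\mathfrak m)}(\chi\rho)^k\le\frac{w\theta^k}{2k}.\tag{16}$$

*Proof.* Expand each vertex of (12) by choosing an index $j$ and either the $\mu$ term or the $\nu$ term. In the $\nu$ term, also choose the corner on which $\partial_\eta$ acts. Each corner then carries a matrix $\mathcal N$ equal to $\mathcal G_j$ or $\partial_\eta\mathcal G_j$. With $G_j=G_j(y)$ and $B=G_j^{1/2}[\,I\ \ y\,]$, block inversion gives

$$\mathcal G_j=\operatorname{diag}(0,I)-B^HB,\qquad\partial_\eta\mathcal G_j=B^HG_j^{1/2}\Omega G_j^{1/2}B.$$

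Summing $z_hz_h^H$ over its index gives $\Pi_h=\operatorname{diag}(K_e,0)$ for $h=(e,+)$, and $\Pi_h=\operatorname{diag}(0,I)$ for $h=(e,-)$. Put $\kappa_{(e,+)}=\sqrt{c_e\rho}$ and $\kappa_{(e,-)}=1$. Since $G_j\preceq R_j$ and $0\preceq y^HG_jy\preceq I$, we have $\|B\Pi_h^{1/2}\|\le\kappa_h$ and

$$\|\Pi_h^{1/2}\mathcal G_j\Pi_{h'}^{1/2}\|\le\kappa_h\kappa_{h'},\qquad\|\Pi_h^{1/2}(\partial_\eta\mathcal G_j)\Pi_{h'}^{1/2}\|\le\|\Omega^{1/2}R_j\Omega^{1/2}\|\,\kappa_h\kappa_{h'}.$$

The product of the vertex traces has the form $\prod_hz_h^H\mathcal N_hz_{\sigma\iota h}$. Its sum over the indices therefore factors into one trace per face, taken of the product of the matrices $\Pi_h^{1/2}\mathcal N_h\Pi_{\sigma\iota h}^{1/2}$ around that face. Each such product has rank at most $n$, and the one containing $(1,+)$ has rank at most $M$. Every $\kappa_h$ occurs twice in total.

At a vertex of degree $d$, the choices made above contribute at most $nw$ if $\nu=0$. Otherwise they contribute at most $dnw\le3^{d/3}nw$. The degrees sum to $2k$, so

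$$|A(\mathfrak m)|\le n^{-k}Mn^{f-1}(nw)^v(\chi\rho)^k\prod_ec_e.$$

This is (15).

For (16), first consider unlabeled planar maps rooted at a half-edge. We use the standard encoding of tree-rooted maps, which were enumerated in [19]. Choose a spanning tree, with $i=v-1$ edges, and walk around it from the root. For each half-edge met, record whether its edge is in the tree and whether this is the first or second visit to that edge. By planarity, the record is a shuffle of two balanced parenthesis words, of lengths $2i$ and $2(k-i)$, and it determines the map. Hence there are at most $\binom{2k}{2i}4^k$ such maps.

Loops are not tree edges, so $\ell\le k-i$. The sum of $w^v2^\ell$ over rooted maps is thus at most

$$\sum_i\binom{2k}{2i}4^kw^{i+1}2^{k-i}\le w\,4^k(\sqrt w+\sqrt2)^{2k}.$$

A rooted map has $2^kk!$ labelings and orientations of its edges, and an element of $\mathcal P_k$ has $2k$ possible roots. This proves (16). ∎

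Let $\mathcal P_k^1\subset\mathcal P_k$ be the maps with one vertex. Using $K_e=I$ on all edges, define

$$g_t=\sum_{k\ge0}\frac{(-t)^k}{k!}\sum_{\mathfrak m\in\mathcal P_k^1}A(\mathfrak m).\tag{17}$$

Only maps consisting of loops contribute to $W_0$. Hence $g_0=\Phi$ and $g_1=W_0$.

By Lemma 1, the series (13) and (17) converge uniformly in $y$ and $t\in[0,1]$. Any fixed number of derivatives multiplies the bound on the $k$th term by at most a polynomial in $k$, so termwise differentiation is valid. The functions $W_t-\Phi$ and $g_t-\Phi$ are bounded, with bounded derivatives.

Both series are real. Indeed, complex conjugation of an amplitude replaces $\sigma$ by $\iota\sigma^{-1}\iota$, which preserves the genus, the number of vertices and the set of loops.

**Lemma 2.** *For all $x$ and $y$,*

$$|\mathbb E\,g_1(x+Z)-\Phi(x)|\le\varepsilon,\qquad\big|\log\mathbb E\exp W_1(y+\Theta^{1/2}Z)-g_1(y)\big|\le\varepsilon.\tag{18}$$

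*Proof.* For a new edge with covariance $K$ and directions $E_\pm$, define

$$\Delta_K\varphi=\frac1n\sum_{i,l}\partial_{E_+}\partial_{E_-}\varphi,\qquad\langle\varphi,\varphi'\rangle_K=\frac1n\sum_{i,l}(\partial_{E_+}\varphi)(\partial_{E_-}\varphi').$$

Gaussian integration by parts gives

$$\frac d{dt}\mathbb E\,\varphi(y+\sqrt tK^{1/2}Z)=\mathbb E\,(\Delta_K\varphi)(y+\sqrt tK^{1/2}Z).$$

By the insertion rule, $\Delta_KA(\mathfrak m)$ is the sum of the amplitudes of all maps obtained by inserting the new edge into $\mathfrak m$. Likewise, $\langle A(\mathfrak m_+),A(\mathfrak m_-)\rangle_K$ is the sum over all ways to join $\mathfrak m_+$ to $\mathfrak m_-$ by the new edge.

By multilinearity and the symmetry of the edge labels,

$$\partial_tW_t=-\sum_{k\ge0}\frac{(-1)^k}{k!}\sum_{\mathfrak m'\in\mathcal P_{k+1}}A_t(\mathfrak m')\big|_{K_{k+1}=\Theta}.$$

Delete edge $k+1$ from $\mathfrak m'$. This does not change which other edges are loops. There are two cases.

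*The map disconnects.* We obtain an ordered pair of planar maps, possibly bare vertices, and a division of the $k$ labels between them. Conversely, every joining of two planar maps by one edge is planar. After counting the divisions of the labels, these terms sum to $-\langle W_t,W_t\rangle_\Theta$.

*The map stays connected.* We obtain some $\mathfrak m\in\mathcal P_k$. Conversely, inserting an edge into $\mathfrak m$ gives a planar map if both ends lie in one face. It gives a map of genus one if the ends lie in corners of different faces. There are at most $(2k)^2$ insertions of the second kind.

It follows that

$$\mathcal E_t\triangleq\partial_tW_t+\Delta_\Theta W_t+\langle W_t,W_t\rangle_\Theta$$

is exactly the sum of the genus-one insertions, with coefficients $(-1)^k/k!$. Apply (15) with $\mathfrak g=1$, taking $c_e=2$ on the loops of $\mathfrak m$ and $c_e=1$ on all other edges. Then (16) and $8\chi\rho w\le\theta$ give

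$$|\mathcal E_t|\le\frac Mn\chi\rho\sum_{k\ge1}(2k)^2\,\frac{w\theta^k}{2k}=\frac Mn\,\frac{2\chi\rho w\,\theta}{(1-\theta)^2}\le\varepsilon.$$

Now $(\partial_t+\Delta_\Theta)e^{W_t}=\mathcal E_te^{W_t}$, and $e^{W_t}$ and its derivatives grow at most polynomially. Therefore $\phi(t)=\mathbb E\exp W_t(y+\sqrt t\,\Theta^{1/2}Z)$ satisfies $|\phi'|\le\varepsilon\phi$. Integrating from $0$ to $1$ proves the second bound in (18).

For one-vertex maps, deletion never disconnects. The same argument gives $|\partial_tg_t+\Delta_Ig_t|\le\varepsilon$. Integrating the derivative of $\mathbb E\,g_t(x+\sqrt tZ)$ proves the first bound. ∎

## Appendix B: Proof of Proposition 1

By Lemma 2, it suffices to solve (5) and show that $g_1=g$. Fix $j$ and $y$, and drop the index $j$. Since $\Theta\succeq I$, condition (4) gives $\|R\|\le\rho<1/16$.

On $[0,\frac1{14}]\times[0,2]$ we have $T\succeq\frac78I$. The right sides of the first two equations in (5) then lie in $[0,\frac1{14}]\times[0,\frac87]$. A solution exists by Brouwer's theorem.

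Let $U(t,a,b,\eta)$ be the series (17) with the vertex $u[\cdots]$ in place of $\Phi[\cdots]$. The contribution of index $j$ to $g_1$ is $\mu U-\nu U_\eta$ evaluated at $(1,0,1,0)$.

Up to an additive term independent of $y$, we have $u=\log|I+R'yy^H|$ with $R'=(R^{-1}+aI+\eta\Omega)^{-1}/b$. For $a\in[-2,0]$, $b\in[\frac{13}{14},1]$ and $\eta=0$, we have $\|R'\|\le1/13$. As in Lemma 1, the set $\mathcal P_k^1$ has at most $8^kk!$ elements, each with amplitude at most $n\|R'\|^k$. Hence $U$ is smooth on a neighborhood of this parameter set, for $0\le t\le1$.

We next derive an equation for $U$. In a one-vertex planar map, the loop with the largest label separates the other loops into an ordered pair of one-vertex planar maps $\mathfrak m'$ and $\mathfrak m''$, each with a marked corner. Summing over the indices of that loop gives

$$-\frac1n\sum_{i,l}\operatorname{tr}(E_+V'E_-V'')=-\frac1n\operatorname{tr}(\Pi_-V')\operatorname{tr}(\Pi_+V'').$$

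Here $\Pi_+=\operatorname{diag}(I,0)$, $\Pi_-=\operatorname{diag}(0,I)$, and $V',V''$ are the products $\mathcal GE\cdots E\mathcal G$ on the two sides of the loop.

Since $\partial_a=\partial_{\Pi_+}$ and $\partial_b=-\partial_{\Pi_-}$, summing over the marked corners and the remaining indices gives $n^{-1}\partial_bA(\mathfrak m')\,\partial_aA(\mathfrak m'')$. Consequently,

$$U_t=-U_aU_b/n,\qquad U|_{t=0}=u.\tag{19}$$

Along the characteristics $\dot a=U_b/n$, $\dot b=U_a/n$ of (19), the derivatives $U_a$, $U_b$ and $U_\eta$ are constant, and $\dot U=U_aU_b/n$.

Take any solution $(\alpha,r)$ of (5) in the rectangle, and start at $(t,a,b,\eta)=(0,-r,1-\alpha,0)$. At this point,

$$u_a=\operatorname{tr}RT^{-1}=n\alpha,\qquad u_b=\frac{n-M+\operatorname{tr}T^{-1}-r\operatorname{tr}RT^{-1}}{1-\alpha}=nr.$$

The characteristic is therefore the straight segment ending at $(1,0,1,0)$. At that endpoint $(\alpha,r)=(U_a,U_b)/n$, which proves uniqueness. We also obtain there

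$$U=\log|T|+n\log(1-\alpha)+n\alpha r,\qquad U_\eta=\operatorname{tr}\Omega R^{1/2}T^{-1}R^{1/2}.$$

Summing over $j$ gives $g_1=g$. ∎

## Appendix C: Proof of Theorem 1 and Proposition 4

The function $g$ has at most logarithmic growth, so $Q$ is well defined. Its normalizing constant is

$$\mathcal Z=(\pi/n)^{Mn}|\Gamma|^{-n}\,\mathbb E\exp g(\Gamma^{-1/2}Z).$$

For an input of finite power, $I(x;y)=h(y)-Mn\log(\pi e/n)$ and $\mathbb E\,yy^H=\mathbb E\,xx^H+I$. Also,

$$h(y)+\mathbb E\,g(y)-n\,\mathbb E\operatorname{tr}\Gamma yy^H=\log\mathcal Z-\mathrm{KL}(P_y\|Q).$$

Combining these identities gives

$$\mathcal L(P_x)=F-\mathrm{KL}(P_y\|Q)+\mathbb E[\Phi(x)-g(y)].$$

Proposition 1 now yields (8) and the upper bound in (9).

The density of $P^\star$ is a Gaussian density times a smooth positive function of at most polynomial growth, so its power is finite. Under $P_0$, the output density is proportional to $\exp(-n\operatorname{tr}\Gamma yy^H)$. Moreover, the conditional law of $\Theta x$ given $y$ is that of $y+\Theta^{1/2}Z$, with $Z$ an independent copy of the noise. The output density of $P^\star$ is therefore proportional to

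$$\exp(-n\operatorname{tr}\Gamma yy^H)\ \mathbb E\exp W_1(y+\Theta^{1/2}Z).$$

By Lemma 2, $P_y^\star\propto e^\psi Q$ for some function with $|\psi|\le\varepsilon$. Writing $Q_t\propto e^{t\psi}Q$, we get

$$\mathrm{KL}(P_y^\star\|Q)=\int_0^1t\operatorname{Var}_{Q_t}(\psi)\,dt\le\varepsilon^2/2.$$

Then (8) gives $\mathcal L(P^\star)\ge F-\varepsilon-\varepsilon^2/2$. This proves the lower bound in (9) and the loss bound in Proposition 4. Finally, $\theta\le1/2$ implies $\varepsilon\le M/(4n)$, which gives the numerical statements. ∎

## Appendix D: Proof of Proposition 2

Weak duality and (9) give $\mathcal C\le\widehat{\mathcal C}+M/(4n)$.

Mutual information is concave in $P_x$, the constraints are linear, and the margin supplies Slater's condition. Hence there are nonnegative prices with

$$\mathcal C=L(\mu,\nu,\gamma)-\mu s_0+\nu d_0+n\gamma P.$$

Here $\gamma>0$, because $\mathsf D$ is bounded and the rate is unbounded when power is free. Evaluating $\mathcal L$ at the input that provides the margin gives

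$$\delta(\mu s_0+\nu d_0+n\gamma P)\le\mathcal C\le\mathcal C_0.$$

These prices are thus componentwise at most those in (10). Since $\Gamma$ and $\theta$ are nondecreasing in the prices, they are admissible with $\theta\le1/2$. The lower bound in (9) gives $\mathcal C\ge\widehat{\mathcal C}-9M/(32n)$. ∎

## Appendix E: Proof of Proposition 3

For $\Sigma=yy^H$ and $(\beta,q)\in[1,2]\times[0,2]$, put

$$T=I+\beta R^{1/2}(\Sigma-qI)R^{1/2}\succeq\tfrac34I,\qquad\Psi=\log|T|-n\log\beta+nq(\beta-1).$$

The function $\Psi$ is concave in $q$, and

$$\Psi_q=n(\beta-1)-\beta\operatorname{tr}RT^{-1},\qquad\Psi_\beta=\frac{M-n-\operatorname{tr}T^{-1}}\beta+nq,\qquad\Psi_{\beta\beta}=\frac{n-\operatorname{tr}(I-T^{-1})^2}{\beta^2}.$$

In particular, $|\Psi_q|\le n$ and $\Psi_{\beta\beta}\ge(n-M)/4$. By (5), the point $\beta=1/(1-\alpha)$, $q=r(1-\alpha)$ is stationary, and hence is a saddle point. Thus $g=\Lambda\max_q\min_\beta\Psi$.

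For $D\succeq0$ with eigenvalues $d_i$, the ratio of determinants in (11) equals $\mathbb E|I+DZZ^H|^\Lambda$. This is the known consequence of the correlated Wishart density and Andréief's identity [20]. Hence $K(\beta,q)=\log\mathbb E\,e^{\Lambda\Psi}$, where $y=\Gamma^{-1/2}Z$.

*Upper bound.* Divide $[0,2]$ into $\lceil\Lambda n\rceil$ equal intervals. For each midpoint $q$, let $\beta(q)$ minimize $K(\cdot,q)$. Since $|\Psi_q|\le n$, we have pointwise

$$e^{g}\le e\sum_qe^{\Lambda\Psi(\beta(q),q)}.$$

Taking expectations proves the upper bound.

*Lower bound.* Let $q^*$ maximize $\min_\beta K$, and let $\beta^*$ minimize $K(\cdot,q^*)$. Let $\mathbb E^*$ denote expectation after tilting by $e^{\Lambda\Psi(\beta^*,q^*)}$, and put $\zeta=\Psi_\beta-\mathbb E^*\Psi_\beta$ at this point. Optimality of $\beta^*$ gives $(\beta-\beta^*)\mathbb E^*\Psi_\beta\ge0$ on $[1,2]$. By strong convexity,

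$$g/\Lambda\ge\min_\beta\Psi(\beta,q^*)\ge\Psi(\beta^*,q^*)-\frac{2\zeta^2}{n-M}.$$

Jensen's inequality then gives

$$\log\mathbb E\,e^g\ge K(\beta^*,q^*)-\frac{2\Lambda\,\mathbb E^*\zeta^2}{n-M}.$$

It remains to bound $\mathbb E^*\zeta^2$. Under the tilt, $\Sigma$ has density proportional to $|\Sigma|^{n-M}|T|^\Lambda e^{-n\operatorname{tr}\Gamma\Sigma}$ on the positive definite cone. The Hessian of its negative logarithm in a Hermitian direction $E$ is at least $(n-M)\|\Sigma^{-1/2}E\Sigma^{-1/2}\|_F^2$.

The Brascamp–Lieb inequality [21] states that $\operatorname{Var}\varphi\le\mathbb E\langle(\nabla^2V)^{-1}\nabla\varphi,\nabla\varphi\rangle$ for a density $e^{-V}$ with $\nabla^2V\succ0$. Apply it to $\varphi=\operatorname{tr}T^{-1}$. Using $\beta^*\ge1$ and $\beta^*R^{1/2}\Sigma R^{1/2}\preceq T$, we obtain

$$\mathbb E^*\zeta^2\le\frac{\mathbb E^*\|T^{-1}\beta^*R^{1/2}\Sigma R^{1/2}T^{-1}\|_F^2}{n-M}\le\frac{\mathbb E^*\|T^{-1}\|_F^2}{n-M}\le\frac{2M}{n-M}.$$

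This proves the lower bound. ∎
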